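\documentclass[12pt,letter,abstract=true,parskip=half]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Atom}{\mathrm{Atom}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Same}{\mathrm{Same}}

\title{Right Pushforwards for Relational Ologs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Patterson asked whether the pushforwards of functorial data migration have
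  analogues for relational ologs. We study the \emph{right pushforward},
  understood as a right adjoint to pullback in the homomorphism preorder of
  instance data. Consider a translation between axiom-free ologs that sends each
  basic relation to a connected diagram. We prove that every finite instance has
  a right pushforward, possibly infinite, if and only if the translation is
  \emph{acyclic} on finite data. Given a proper class of strongly compact
  cardinals, the same characterization holds for arbitrary data. A large
  cardinal hypothesis is unavoidable. We construct one finite translation, made
  of trees, for which the existence of all right pushforwards implies a proper
  class of weakly compact cardinals. Their existence is thus independent of ZFC,
  relative to the consistency of large cardinals. The same translation has a
  finite instance whose right pushforward needs continuum many elements. It
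  follows that, over general relational signatures, the tree condition of Foniok
  and Tardif does not suffice for a central Pultr functor to have a right
  adjoint on finite structures. This answers a question of Dalmau, Krokhin, and
  Opr\v{s}al.
\end{abstract}

\section{Introduction} \label{sec:introduction}

When an ontology is revised, the data recorded under the old version has to be
moved to the new one. For the functional ologs of Spivak and Kent \cite{SK12},
category theory supplies the means. A translation $F$ between ontologies induces
a pullback functor $\Delta_F$ on instance data, and this functor always has a
left adjoint $\Sigma_F$ and a right adjoint $\Pi_F$ \cite{Spi12}. Patterson's
\emph{relational ologs} \cite{Pat17} replace functions by relations, and
categories by the bicategories of relations of Carboni and Walters \cite{CW87}.
Pullback survives the change. Patterson left open whether the two pushforwards
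do \cite[\S 6.1]{Pat17}.

Relational data is customarily compared by the existence of homomorphisms, and
we take adjoints in that sense. The left pushforward then always exists: it is
the universal solution of data exchange \cite{FKMP05}. The right pushforward is
the difficult case. In different language, its existence has been studied in
graph theory and constraint satisfaction, where the known necessary and
sufficient conditions do not meet \cite{FT15,DKO24}.

We prove three results about the right pushforward. The first is a
characterization. Call a translation \emph{acyclic} if its pullback can be
recovered from the unfolding of the data into trees. For connected translations
between axiom-free ologs, all finite instances have right pushforwards exactly
when the translation is acyclic on finite data. The pushforwards then need at
most $2^{\aleph_0}$ elements. The same statement holds with any strongly compact
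cardinal in place of $\aleph_0$. The existence half does not need connectedness,
and it allows axioms with tree-shaped premises, such as transitivity and
functionality.

Second, the bound $2^{\aleph_0}$ is attained, by a translation $W$ built
entirely from trees. Trees therefore guarantee a right pushforward for finite
data, but not a finite one. This refutes, for general relational signatures, the
sufficiency of the necessary condition of Foniok and Tardif.

Third, the large cardinals cannot be removed. If every instance has a right
pushforward along $W$, then there is a proper class of weakly compact cardinals.
So for one explicit morphism between finitely generated, axiom-free relational
ologs, ZFC does not decide whether $\Pi_W$ exists, provided that a proper class
of strongly compact cardinals is consistent.

\paragraph{How to read this paper} The main text contains the definitions, the
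statements, and the construction of $W$. The proofs are in the two Appendices.
We assume elementary model theory. The few facts about large cardinals that we
use are stated where they are needed. A reader interested only in finite data
may take $\lambda = \aleph_0$ and $\kappa = 4$ throughout.

\paragraph{Organization of paper} \cref{sec:migration} defines translations and
their pushforwards. \cref{sec:acyclic} introduces acyclicity and states the
characterization, which is proved in \cref{app:acyclic}. \cref{sec:large}
constructs $W$ and states the lower bounds, which are proved in
\cref{app:large}. \cref{sec:conclusion} lists the questions that remain.

\section{Instance data and migration} \label{sec:migration}

\subsection{Structures and trees}

A \emph{schema} consists of finitely many basic types and finitely many basic
relations, each relation having a nonempty list of argument types. A schema $T$
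generates an axiom-free relational olog. Instance data for this olog is a
multisorted relational \emph{$T$-structure}, whose sorts may be empty or
infinite. The \emph{size} $|B|$ of a structure $B$ is its number of elements.
Its \emph{facts} are the true atomic sentences $R(b_1,\dots,b_k)$. A
\emph{homomorphism} is a map preserving types and facts, and $B \to B'$ says
that one exists. If a group $G$ acts on $B$ by automorphisms, then $B/G$ has the
orbits as elements and the images of the facts of $B$ as facts.

The \emph{incidence graph} of $B$ is the multigraph whose nodes are the elements
and facts of $B$. It has one edge $(t,j)$, called an \emph{incidence}, from each
fact $t$ to its $j$th argument. We call $B$ \emph{connected}, a \emph{forest},
or a \emph{tree} when its incidence graph is so. Connected structures are
nonempty.

A general relational olog adds subsumption axioms to a schema. These amount to
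sequents of regular logic \cite[\S 8]{Pat17}. Each can be written as $\forall
\underline{x}\,(\varphi \to \psi)$, where $\varphi$ is a conjunction of
relational atoms and $\psi$ uses only $\exists,\wedge,\top,=$. The axiom has a
\emph{tree premise} if the structure with elements $\underline{x}$ and facts
$\varphi$ is a tree. Reflexivity, symmetry, transitivity, totality,
functionality, and role inclusions $R_1 \cdots R_n \Rightarrow R$ all have tree
premises. Antisymmetry does not.

\subsection{Translations and pushforwards}

\begin{definition}
  A \emph{translation} $F: S \to T$ between schemas consists of
  \begin{itemize}[noitemsep]
    \item a finite $T$-structure $P_X$ for each type $X$ of $S$;
    \item a finite $T$-structure $Q_R$, with homomorphisms $\epsilon_{R,j}:
    P_{X_j} \to Q_R$ for $1 \leq j \leq k$, for each relation $R:
    (X_1,\dots,X_k)$ of $S$.
  \end{itemize}
  It is \emph{connected} if every $Q_R$ is connected. It is a \emph{tree
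  translation} if every $P_X$ and every $Q_R$ is a tree.

  The \emph{pullback} $\Delta_F(B)$ of a $T$-structure $B$ is the $S$-structure
  whose elements of type $X$ are the homomorphisms $P_X \to B$. It has the fact
  $R(q \circ \epsilon_{R,1},\dots,q \circ \epsilon_{R,k})$ for each homomorphism
  $q: Q_R \to B$.
\end{definition}

A morphism of relational ologs sends each basic type to a product of basic types
and each basic relation to a string diagram. Reading wires as elements and boxes
as facts, we obtain a translation in which the $P_X$ have no facts. Conversely,
every such translation defines a morphism of axiom-free ologs, and $\Delta_F$ is
precomposition with it. Facts in $P_X$ serve to cut out a subtype. When $S$ and
$T$ have one type each, a translation is known as a \emph{Pultr template} and
$\Delta_F$ as a \emph{central Pultr functor} \cite{Pul70,FT15,DKO24}.

\begin{definition}
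  A \emph{right pushforward} of an $S$-structure $K$ along $F$ is a
  $T$-structure $\Pi_F(K)$ such that, for every $T$-structure $B$,
  \begin{equation*}
    \Delta_F(B) \to K \qquad\text{iff}\qquad B \to \Pi_F(K).
  \end{equation*}
  \emph{Relative to} a set of axioms on $T$, we require $\Pi_F(K)$ to satisfy
  the axioms and let $B$ range over their models.
\end{definition}

We call a homomorphism $\Delta_F(B) \to K$ a \emph{$K$-coloring} of $B$.
Colorings pull back along homomorphisms. A right pushforward is therefore a
$K$-colorable structure into which all other $K$-colorable structures map. It is
unique up to homomorphic equivalence.

\begin{remark}
  One cannot ask for a natural bijection of hom-sets here. Translate
  ``grandparent of'' as the composite of ``parent of'' with itself. A chain of
  two parent facts is a pushout of two single facts. Its pullback has a fact,
  while the pullbacks of the pieces have none. So $\Delta_F$ does not preserve
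  pushouts and has no right adjoint on the category of structures.
\end{remark}

\section{Acyclic translations} \label{sec:acyclic}

To say what a translation sees of the trees in a structure, we use a form of the
universal cover that needs no base point.

\begin{definition}
  Let $\Phi_B$ be the free group on the incidences of a structure $B$. The
  \emph{unfolding} $U(B)$ has the elements $(b,\gamma)$, for $b \in B$ and
  $\gamma \in \Phi_B$. For each fact $t = R(b_1,\dots,b_k)$ and each $\gamma$,
  it has the fact
  \begin{equation*}
    R\big((b_1, \gamma \cdot (t,1)), \dots, (b_k, \gamma \cdot (t,k))\big).
  \end{equation*}
  The group $\Phi_B$ acts on $U(B)$ by left multiplication.
\end{definition}

The projection $U(B) \to B$ is a covering of incidence graphs. The unfolding is
a forest, since a cycle would spell a nonempty reduced word equal to the
identity. We use the two usual properties of coverings. Every homomorphism from
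a tree to $B$ lifts to $U(B)$. Any two lifts of a homomorphism with connected
domain differ by an element of $\Phi_B$.

\begin{definition}
  The \emph{tree part} of the pullback is
  \begin{equation*}
    \Delta^\circ_F(B) := \Big(\coprod_{C} \Delta_F(C)\Big) \Big/ \Phi_B,
  \end{equation*}
  where $C$ ranges over the connected components of $U(B)$. For an infinite
  cardinal $\lambda$, the translation $F$ is \emph{$\lambda$-acyclic} if
  $\Delta_F(B) \to \Delta^\circ_F(B)$ whenever $|B| < \lambda$. It is
  \emph{finitely acyclic} if it is $\aleph_0$-acyclic, and \emph{acyclic} if it
  is $\lambda$-acyclic for every $\lambda$.
\end{definition}

Projection always gives a homomorphism $\Delta^\circ_F(B) \to \Delta_F(B)$, so
acyclicity says that the pullback is homomorphically equivalent to its tree
part. For a tree translation, the two lifting properties make this homomorphism
an isomorphism. Thus \emph{every tree translation is acyclic}.

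The ``friend of a friend'' ontology of \cite[\S 5.1]{Pat17} has examples on both
sides. The definitions of ``grandparent of'' and ``employed'' are trees. The
definition of ``frenemy of'' as the intersection of ``friend of'' and ``enemy
of'' is not finitely acyclic. Its diagram maps to no forest, so the tree part
never has a frenemy fact.

Recall that the logic $L_{\lambda,\lambda}$ allows conjunctions, disjunctions,
and quantifier blocks of length less than $\lambda$. An uncountable regular
cardinal $\lambda$ is \emph{strongly compact} if a set of
$L_{\lambda,\lambda}$-sentences has a model whenever all its subsets of size
less than $\lambda$ do. Such cardinals are strongly inaccessible \cite[\S
4]{Kan03}. For $\lambda = \aleph_0$ the same property is the compactness theorem
of first-order logic.

\begin{theorem}[Existence]
  Let $\lambda$ be $\aleph_0$ or a strongly compact cardinal, and let $F: S \to
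  T$ be $\lambda$-acyclic. Every $S$-structure of size less than $\lambda$ has a
  right pushforward of size at most $2^\lambda$. The same holds relative to any
  set of axioms on $T$ with tree premises.
\end{theorem}

\begin{theorem}[Converse]
  Let $\lambda$ be an infinite cardinal and let $F: S \to T$ be a connected
  translation between schemas without axioms. If every $S$-structure of size
  less than $\lambda$ has a right pushforward, then $F$ is $\lambda$-acyclic.
\end{theorem}

\begin{corollary}
  Let $F$ be a connected translation between schemas without axioms.
  \begin{enumerate}[noitemsep]
    \item Every finite structure has a right pushforward along $F$ if and only
    if $F$ is finitely acyclic.
    \item If there is a proper class of strongly compact cardinals, then every
    structure has a right pushforward along $F$ if and only if $F$ is acyclic.
  \end{enumerate}
\end{corollary}

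For existence, we enlarge a colored structure until it has many automorphisms
and then divide by them. Trees lift along the quotient map, so the quotient is
still colorable. For the converse, we replace $B$ by a structure whose small
pieces lift to $U(B)$, but which a target of bounded size cannot tell apart from
$B$.

\paragraph{Bibliographic remarks} Finite right pushforwards were constructed for
digraphs by Foniok and Tardif \cite{FT15} and for general signatures by Dalmau,
Krokhin, and Opr\v{s}al \cite{DKO24}. These constructions treat tree templates
in which $P$ is an element or a single fact. The second paper also treats tree
templates in which the images of $P$ pairwise share at most one element. Related
adjoints for Datalog programs appear in \cite{CDO23}. The existence theorem
places no restriction on the overlaps, at the price of infinite values. Building
a homomorphism-universal structure from types is a familiar idea; compare
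\cite{Tay69,HN09,Hru19}. The converse is analogous to the theorem that only
trees have finite duals \cite{NT00}. In the finite setting such results can be
proved using structures of large girth \cite{NR89}. These are unavailable
against infinite targets, because every graph of uncountable chromatic number
contains a four-cycle \cite{EH66}. The unwinding lemma of \cref{app:acyclic}
takes their place.

\section{A tree translation with large pushforwards} \label{sec:large}

A condition with a tree-shaped premise cannot ask whether two paths lead to the
same element. We now design a coloring problem that nevertheless detects this.
Each element carries a description written in terms of earlier elements. A
coloring that declares two elements different must exhibit a place where their
descriptions differ. With $\mu$ elements that can be recognized in this way, we
can write exponentially many descriptions, and the process repeats.

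\subsection{Statements and annotations}

Fix a cardinal $\kappa \geq 4$. By a theorem of Vop\v{e}nka, Pultr, and
Hedrl\'in \cite{VPH65}, there is a binary relation $\rho$ on $\kappa$ whose only
endomorphism is the identity. The following conditions on variables ranging over
$\kappa$ are called \emph{constraints}:
\begin{itemize}[noitemsep]
  \item $(x,y) \in \rho$;
  \item if $x = y$, then $z = 1$;
  \item any clause with one, two, or three literals, where the literal $x$ means
  $x = 1$ and the literal $\neg x$ means $x \neq 1$.
\end{itemize}
The \emph{statement symbols} are one symbol for each of these finitely many
forms of constraint, the binary symbols $<$ and $\leq$, the unary \emph{letters}
$\mathsf{0}, \mathsf{1}, \#$, and the unary symbols $\In$ and $\Out$.

The target schema $T$ has one type, a unary relation $\Atom$, and a relation of
arity $k+1$ for each statement symbol of arity $k$. It does not depend on
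$\kappa$. We call a fact $t = \sigma(v; p_1,\dots,p_k)$ a \emph{statement by
$v$} and say that $v$ \emph{states} $\sigma(p_1,\dots,p_k)$. For $1 \leq l \leq
k$, the pair $m = (t,l)$ is a \emph{mention by $v$}. Its \emph{referent} is
$\bar m := p_l$ and its \emph{kind} is $(\sigma,l)$.

\begin{definition}
  An \emph{annotation} of a $T$-structure assigns
  \begin{itemize}[noitemsep]
    \item a value $a(v) \in \kappa$ to each element $v$;
    \item a truth value, written $m \approx n$, to each pair of mentions $m,n$
    by a common element;
    \item a value $f_{mn}(i,j) \in \kappa$ to each such pair $m,n$, each mention
    $i$ by $\bar m$, and each mention $j$ by $\bar n$.
  \end{itemize}
  For mentions $i_1,\dots,i_k$ by $v$, write $v \vdash \sigma(i_1,\dots,i_k)$ if
  there is a statement $t$ by $v$, with symbol $\sigma$, such that $i_l \approx
  (t,l)$ for all $l$.

  The following rules must hold for all mentions $m,n$ by a common element. Here
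  $v = \bar m$ and $w = \bar n$. The variables $i,i',z,d$ range over mentions by
  $v$, and $j,j',z',d'$ range over mentions by $w$.
  \begin{enumerate}[label=(A\arabic*)]
    \item If $m \approx n$, then $n \approx m$.
    \item If $\Atom(v)$, $\Atom(w)$, and $a(v) = a(w)$, then $m \approx n$.
    \item If $m$ has kind $(\In,1)$ and $n$ has kind $(\Out,1)$, then $m
    \not\approx n$.
    \item If $i \approx i'$ and $j \approx j'$, then $f_{mn}(i,j) =
    f_{mn}(i',j')$.
    \item If $m \not\approx n$ and $t$ is a statement by $w$ of a $k$-ary
    constraint, then the values $f_{mn}(i,(t,1)), \dots, f_{mn}(i,(t,k))$
    satisfy that constraint.
    \item Suppose that $m \not\approx n$, that $v \vdash \#(z)$ and $w \vdash
    \#(z')$, and that $f_{mn}(z,d') = f_{nm}(z',d) = 1$. Then
    \begin{enumerate}[label=(\roman*),noitemsep]
      \item no letter $\ell$ has both $v \vdash \ell(d)$ and $w \vdash
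      \ell(d')$;
      \item if $v \vdash i < i'$, $v \vdash i' \leq d$, and $f_{mn}(i,j) =
      f_{mn}(i',j') = 1$, then neither $w \vdash j' \leq j$ nor $w \vdash d' <
      j'$.
    \end{enumerate}
  \end{enumerate}
\end{definition}

Informally, $v$ and $w$ spell well-ordered words ending in $\#$. Rule (A5) will
make each row of $f_{mn}$ select a position of $w$. Rule (A6) says that the
selected positions $d$ and $d'$ carry different letters and are equally far from
the beginnings of their words.

\subsection{The translation}

Annotations are the colorings for a tree translation $W: S \to T$, which we now
describe. The schema $S$ has one type for the values $a(v)$, with $P_X$ a single
element. It has one type for each pair of kinds of $m,n$, with $P_X$ consisting
of two statements by a common element. It has one type for each quadruple of
kinds of $m,n,i,j$, with $P_X$ consisting of those two statements, a statement
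by $\bar m$, and a statement by $\bar n$. In each case no other elements are
identified. Let $K_\kappa$ interpret these three sorts of types by $\kappa$,
$\{\mathrm{true},\mathrm{false}\}$, and $\kappa$.

The symbol $\vdash$ occurs in the rules only in hypotheses or under negation.
Its hidden quantifier over $t$ is therefore universal. Once the kinds of the
quantified mentions and the symbols of the quantified statements are fixed, the
rules become a finite list of conditions. Each says that, for all choices of
certain statements, certain values of the annotation stand in a given relation.

For each condition we add a relation $R$ to $S$. The structure $Q_R$ has a
separate statement for each quantified mention or statement, with fresh elements
as its referents. For (A2) it also has the two $\Atom$ facts. Each statement is
made by the common author of $m$ and $n$, by $\bar m$, or by $\bar n$. Hence
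$Q_R$ is a tree. Every value read by the condition determines an embedding of
some $P_X$ in $Q_R$, and these embeddings are the $\epsilon_{R,j}$. Finally,
$K_\kappa$ interprets $R$ as the set of tuples of values that the condition
permits.

The $K_\kappa$-colorings of a structure are exactly its annotations. The
translation $W$ does not depend on $\kappa$. The structure $K_\kappa$ is finite
when $\kappa$ is finite and has size $\kappa$ otherwise.

Recall that a cardinal $\mu$ is \emph{weakly compact} if and only if it is
strongly inaccessible and every tree of height $\mu$ with levels of size less
than $\mu$ has a branch of length $\mu$ \cite[\S 7]{Kan03}. (Here ``tree'' has
its order-theoretic meaning.) If ZFC is consistent, it does not prove that such
a cardinal exists.

\begin{theorem}[Lower bound]
  Let $\kappa \geq 4$.
  \begin{enumerate}[noitemsep]
    \item If $\kappa$ is finite, then every right pushforward of $K_\kappa$
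    along $W$ has size at least $2^{\aleph_0}$. Moreover, no finite
    $K_\kappa$-colorable structure receives homomorphisms from all finite
    $K_\kappa$-colorable structures.
    \item If $\kappa$ is infinite and $K_\kappa$ has a right pushforward along
    $W$, then there is a weakly compact cardinal $\lambda > \kappa$ such that
    the pushforward has size at least $2^\lambda$.
  \end{enumerate}
\end{theorem}

The example can be put in either of the two standard formats.

\begin{proposition}
  The lower bound theorem also holds, with suitable structures $K_\kappa$ that
  are finite for finite $\kappa$ and of size $\kappa$ otherwise, for
  \begin{enumerate}[noitemsep]
    \item a connected, acyclic translation $W_1$ that is a morphism of
    axiom-free relational ologs;
    \item a tree translation $W_2$ between schemas with one type, all of whose
    maps $\epsilon_{R,j}$ are injective.
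  \end{enumerate}
\end{proposition}

Together with the existence theorem, this gives the independence result.

\begin{corollary}
  Let $F$ be any of $W, W_1, W_2$. The assertion that every structure has a
  right pushforward along $F$ follows from a proper class of strongly compact
  cardinals, and it implies a proper class of weakly compact cardinals. If the
  first hypothesis is consistent with ZFC, the assertion is independent of ZFC.
\end{corollary}

A central Pultr functor has a left adjoint $\Lambda$, which replaces elements by
copies of $P$ and facts by copies of $Q_R$. If it also has a right adjoint on
finite structures, then $\Lambda$ sends every finite tree to a structure
homomorphically equivalent to a tree \cite[Theorem 2.5]{FT15}, \cite[Theorem
2.10]{DKO24}. The converse is posed as an open problem in \cite[\S 2.2]{DKO24}.
For $W_2$, the image of a tree under $\Lambda$ is itself a tree, since it is
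obtained by repeatedly gluing two trees along a common subtree. Hence the
converse fails.

\begin{corollary}
  There is a Pultr template whose left Pultr functor sends finite trees to trees
  and whose central Pultr functor has no right adjoint on finite structures.
\end{corollary}

\paragraph{Bibliographic remarks} The proof of the lower bound expresses long
disjunctions by short ones, passing through successor, singular, and
inaccessible stages. That induction is the classical one behind Hanf's
incompactness theorems \cite{Han64}. What is particular to our setting is the
recovery of equality from tree-shaped rules. Other finitary questions of
category theory are known to depend on compactness properties of cardinals; see
for example \cite{BR17}.

\section{Conclusion and outlook} \label{sec:conclusion}

For functional ologs, the right pushforward is a limit and always exists. For
connected translations of axiom-free relational ologs, we have seen that its
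existence on finite data is governed by acyclicity. On infinite data it depends
on the universe of sets as well.

Several questions remain. We have not determined the exact strength of the
assertion that all tree translations have right pushforwards, which lies between
proper classes of weakly and of strongly compact cardinals. The converse theorem
assumes connectedness, and we have no characterization without it. Our
counterexample uses many relations of high arity, so it does not address the
original question of Foniok and Tardif for digraphs. Finally, applications call
for finite answers. We do not know whether it is decidable that a translation is
finitely acyclic, or that it takes every finite instance to a finite
pushforward.

\begin{thebibliography}{FKMP05}
\bibitem[BR17]{BR17} A. Brooke-Taylor and J. Rosick\'y. Accessible images
revisited. \emph{Proc. Amer. Math. Soc.} 145 (2017).

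\bibitem[CDO23]{CDO23} B. ten Cate, V. Dalmau, and J. Opr\v{s}al. Right-adjoints
for Datalog programs, and homomorphism dualities over restricted classes.
arXiv:2302.06366.

\bibitem[CW87]{CW87} A. Carboni and R. F. C. Walters. Cartesian bicategories I.
\emph{J. Pure Appl. Algebra} 49 (1987).

\bibitem[DKO24]{DKO24} V. Dalmau, A. Krokhin, and J. Opr\v{s}al. Functors on
relational structures which admit both left and right adjoints. \emph{SIAM J.
Discrete Math.} 38 (2024). arXiv:2302.13657.

\bibitem[EH66]{EH66} P. Erd\H{o}s and A. Hajnal. On chromatic number of graphs
and set-systems. \emph{Acta Math. Acad. Sci. Hungar.} 17 (1966).

\bibitem[FKMP05]{FKMP05} R. Fagin, P. Kolaitis, R. Miller, and L. Popa. Data
exchange: semantics and query answering. \emph{Theoret. Comput. Sci.} 336
(2005).

\bibitem[FT15]{FT15} J. Foniok and C. Tardif. Digraph functors which admit both
left and right adjoints. \emph{Discrete Math.} 338 (2015). arXiv:1304.2204.

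\bibitem[Han64]{Han64} W. Hanf. Incompactness in languages with infinitely long
expressions. \emph{Fund. Math.} 53 (1964).

\bibitem[HN09]{HN09} J. Hubi\v{c}ka and J. Ne\v{s}et\v{r}il. Universal
structures with forbidden homomorphisms. arXiv:0907.4079.

\bibitem[Hru19]{Hru19} E. Hrushovski. Definability patterns and their
symmetries. arXiv:1911.01129.

\bibitem[Kan03]{Kan03} A. Kanamori. \emph{The Higher Infinite}. 2nd ed.
Springer, 2003.

\bibitem[NR89]{NR89} J. Ne\v{s}et\v{r}il and V. R\"odl. Chromatically optimal
rigid graphs. \emph{J. Combin. Theory Ser. B} 46 (1989).

\bibitem[NT00]{NT00} J. Ne\v{s}et\v{r}il and C. Tardif. Duality theorems for
finite structures. \emph{J. Combin. Theory Ser. B} 80 (2000).

\bibitem[Pat17]{Pat17} E. Patterson. Knowledge representation in bicategories of
relations. arXiv:1706.00526.

\bibitem[Pul70]{Pul70} A. Pultr. The right adjoints into the categories of
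relational systems. \emph{Reports of the Midwest Category Seminar IV}, Lecture
Notes in Math. 137, 1970.

\bibitem[SK12]{SK12} D. I. Spivak and R. E. Kent. Ologs: a categorical framework
for knowledge representation. \emph{PLoS ONE} 7 (2012).

\bibitem[Spi12]{Spi12} D. I. Spivak. Functorial data migration. \emph{Inform.
and Comput.} 217 (2012).

\bibitem[Tay69]{Tay69} W. Taylor. Atomic compactness and graph theory.
\emph{Fund. Math.} 65 (1969).

\bibitem[VPH65]{VPH65} P. Vop\v{e}nka, A. Pultr, and Z. Hedrl\'in. A rigid
relation exists on any set. \emph{Comment. Math. Univ. Carolinae} 6 (1965).
\end{thebibliography}

\appendix
\section{Acyclicity and right pushforwards} \label{app:acyclic}

In this appendix we prove the two theorems of \cref{sec:acyclic}. We fix a
translation $F$ and drop it from the notation.

\subsection{Existence}

A homomorphism $B \to B'$ induces a group homomorphism $\Phi_B \to \Phi_{B'}$
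and an equivariant homomorphism $U(B) \to U(B')$. Hence it induces
$\Delta^\circ(B) \to \Delta^\circ(B')$. The tree part also behaves well under
quotients.

\begin{lemma}[Orbits]
  Let a group $G$ act on a $T$-structure $M$. Every homomorphism from a tree to
  $M/G$ lifts to $M$. If $M$ has a $G$-invariant $K$-coloring, then
  $\Delta^\circ(M/G) \to K$.
\end{lemma}
\begin{proof}
  Put $N = M/G$ and choose a point $s(b)$ in each orbit $b$. For each fact $t =
  R(b_1,\dots,b_k)$ of $N$, choose $g_{t,1},\dots,g_{t,k} \in G$ such that
  $R(g_{t,1}s(b_1),\dots,g_{t,k}s(b_k))$ is a fact of $M$. Since $\Phi_N$ is
  free, the assignment $(t,j) \mapsto g_{t,j}$ extends to a group homomorphism
  $\phi: \Phi_N \to G$. Define
  \begin{equation*}
    u: U(N) \to M, \qquad u(b,\gamma) := \phi(\gamma)s(b).
  \end{equation*}
  The fact of $U(N)$ given by $t$ and $\gamma$ is sent to the translate by
  $\phi(\gamma)$ of the fact chosen for $t$. So $u$ is a homomorphism. It
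  commutes with the projections to $N$, and trees lift to $U(N)$. This proves
  the first claim.

  Let $c$ be an invariant coloring of $M$. Color each $p: P_X \to C$, for $C$ a
  component of $U(N)$, by $c(u \circ p)$. Because $u \circ \gamma = \phi(\gamma)
  \circ u$, these colorings together are invariant under $\Phi_N$. They
  therefore descend to $\Delta^\circ(N)$.
\end{proof}

The next lemma is the usual construction of automorphisms by an elementary
chain. We give the proof because the logic may be infinitary. ``Elementary''
refers to $L_{\lambda,\lambda}$.

\begin{lemma}[Automorphisms]
  Let $\lambda$ be $\aleph_0$ or strongly compact, and let $M_0$ be a structure
  for a relational language of size less than $\lambda$. There is an elementary
  chain $M_0 \prec M_1 \prec \cdots$ of length $\omega$, with union $M$, such
  that $M_0$ meets at most $2^\lambda$ orbits of $\operatorname{Aut}(M)$.
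\end{lemma}
\begin{proof}
  We first claim that, for any set of partial elementary maps $u_i$ from a
  structure $N$ to itself, there are an elementary extension $N'$ and elementary
  embeddings $N \to N'$ extending the $u_i$.

  Introduce constants $c_a$ and $c_{i,a}$ for $a \in N$. Here $c_{i,a}$ is the
  constant $c_{u_i(a)}$ if $u_i(a)$ is defined, and is new otherwise. Consider
  the elementary diagram of $N$, written once in the constants $c_a$ and once,
  for each $i$, in the constants $c_{i,a}$. Take fewer than $\lambda$ of these
  sentences and interpret $c_a$ as $a$. The sentences taken from the $i$th copy
  have a conjunction expressing some true formula
  $\chi(\underline{a},\underline{b})$, where $\underline{a}$ lies in the domain
  of $u_i$ and $\underline{b}$ lies outside it. Since $\lambda$ is regular,
  $\exists \underline{y}\,\chi(\underline{x},\underline{y})$ is a formula of
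  $L_{\lambda,\lambda}$. It holds of $\underline{a}$ and hence of
  $u_i(\underline{a})$, so the new constants can be interpreted in $N$. By
  compactness the whole theory has a model, which proves the claim.

  Start with the maps $a \mapsto b$, for all pairs of elements of $M_0$ that
  satisfy the same formulas. Apply the claim alternately to the current maps and
  to their inverses. In the union $M$, each map has become a bijection
  preserving and reflecting atomic formulas, that is, an automorphism. There are
  $\lambda^{<\lambda} = \lambda$ formulas, so the elements of $M_0$ fall into at
  most $2^\lambda$ orbits.
\end{proof}

\begin{proof}[Proof of the existence theorem]
  Let $|K| < \lambda$, and let $\mathcal{C}$ be the class of $K$-colorable
  models of the given axioms. The set of axioms may be empty.

  \emph{Step 1: if $\Delta^\circ(B) \to K$, then $\Delta(B) \to K$.} A
  substructure of $\Delta(B)$ of size less than $\lambda$ lies in $\Delta(B_0)$
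  for some $B_0 \subseteq B$ of size less than $\lambda$. By acyclicity,
  \begin{equation*}
    \Delta(B_0) \to \Delta^\circ(B_0) \to \Delta^\circ(B) \to K.
  \end{equation*}
  The existence of a homomorphism $\Delta(B) \to K$ is expressed by a
  propositional theory whose disjunctions have length less than $\lambda$. The
  claim follows by compactness.

  \emph{Step 2: $\mathcal{C}$ is closed under coproducts.} Let $B = \coprod_i
  B_i$ with $B_i \in \mathcal{C}$. The axioms hold in $B$ because their premises
  are connected. Each component of $U(B)$ projects into a single $B_i$, so
  $\Delta^\circ(B) \to \coprod_i \Delta(B_i) \to K$. Now apply Step 1.

  \emph{Step 3: every $B \in \mathcal{C}$ maps to a member of $\mathcal{C}$ of
  size at most $2^\lambda$.} Fix a coloring of $B$. For each element $k$ of $K$,
  of type $X$, expand $B$ by a predicate that holds of the homomorphisms $P_X
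  \to B$ of color $k$, regarded as tuples. Apply the automorphism lemma to this
  expansion, obtaining $M$.

  That the new predicates describe a $K$-coloring is expressed by sentences of
  $L_{\lambda,\lambda}$ consisting of finitely many universal quantifiers
  followed by a quantifier-free formula. The axioms are first-order
  $\forall\exists$-sentences. Both sorts of sentence pass to elementary
  extensions and to unions of chains. Thus $M$ is a model of the axioms, with a
  $K$-coloring invariant under the automorphism group $G$ of the expanded
  structure.

  By the orbit lemma and Step 1, $M/G$ is $K$-colorable. It also satisfies the
  axioms: a match of a tree premise lifts to $M$, the conclusion holds there,
  and the quotient map preserves the conclusion. The image of $B$ in $M/G$ has
  size at most $2^\lambda$. By the L\"owenheim--Skolem theorem it lies in a
  first-order elementary substructure of size at most $2^\lambda$, which belongs
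  to $\mathcal{C}$.

  Finally, take the coproduct of a set of representatives for the members of
  $\mathcal{C}$ of size at most $2^\lambda$. It belongs to $\mathcal{C}$ by Step
  2, and every member of $\mathcal{C}$ maps to it by Step 3. One more
  application of Step 3 gives a right pushforward of the required size.
\end{proof}

\subsection{Converse}

Let $I$ be a well-ordered set and $\Theta$ a cardinal. For functions $x,y: I \to
\Theta$, write $x \sim_\iota y$ if $\iota$ is the least point at which $x$ and
$y$ differ.

\begin{lemma}[Splitting]
  If $\Theta^I$ is partitioned into fewer than $\Theta$ nonempty classes, then
  some class contains, for every $\iota \in I$, two functions with $x \sim_\iota
  y$.
\end{lemma}
\begin{proof}
  Otherwise, choose for each class $Y$ an index $\iota(Y)$ at which this fails.
  For $x \in Y$, the value of $x$ at $\iota(Y)$ is then determined by its
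  earlier values. Define $x \in \Theta^I$ by recursion. At stage $\iota$, each
  class $Y$ with $\iota(Y) = \iota$ permits at most one value, and we let
  $x(\iota)$ differ from all of these. The resulting function lies in no class.
\end{proof}

\begin{lemma}[Unwinding]
  For every structure $B$, cardinal $\theta$, and integer $n \geq 1$, there is a
  homomorphism $\pi: \hat B \to B$ with the following properties.
  \begin{enumerate}[noitemsep]
    \item If $\hat B \to \Omega$ and $|\Omega| \leq \theta$, then $B \to
    \Omega$.
    \item If $C$ is connected and its incidence graph has at most $n$ nodes,
    then $\pi \circ q$ lifts to $U(B)$ for every $q: C \to \hat B$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We may assume $\theta \geq 1$. Well-order the set $I$ of incidences of $B$,
  and choose $\Theta > \theta^{|B|} \cdot 2^{\theta|I|}$. Let $B'$ have the
  elements $(b,x)$, for $b \in B$ and $x \in \Theta^I$. It has the fact
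  $R((b_1,x_1),\dots,(b_k,x_k))$ whenever $t = R(b_1,\dots,b_k)$ is a fact of
  $B$ and there is a \emph{witness} $y \in \Theta^I$ with $x_j \sim_{(t,j)} y$
  for all $j$. Projection is a homomorphism $B' \to B$.

  The structure $B'$ has property 1. Indeed, given $h: B' \to \Omega$, put
  \begin{equation*}
    H_{(t,j)}(y) := \{h(b_j,x) : x \sim_{(t,j)} y\},
  \end{equation*}
  where $b_j$ is the $j$th argument of $t$. Classify the functions $y$ by the
  family $(h(b,y))_{b \in B}$ together with the family $(H_\iota(y))_{\iota \in
  I}$. There are fewer than $\Theta$ classes. Let $Y$ be a class given by the
  splitting lemma, fix $y \in Y$, and set $g(b) := h(b,y)$.

  Consider a fact $t = R(b_1,\dots,b_k)$. For each $j$ there are $x,y' \in Y$
  with $x \sim_{(t,j)} y'$, so
  \begin{equation*}
    g(b_j) = h(b_j,x) \in H_{(t,j)}(y') = H_{(t,j)}(y).
  \end{equation*}
  Hence $g(b_j) = h(b_j,x_j)$ for some $x_j \sim_{(t,j)} y$. The pairs
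  $(b_j,x_j)$ form a fact of $B'$ with witness $y$. So $g: B \to \Omega$ is a
  homomorphism.

  Next, no cycle in the incidence graph of $B'$ has edges with pairwise distinct
  images in $I$. Suppose that one does. Label each element $(b,x)$ on it by $x$
  and each fact on it by a witness. Let $\iota$ be the least image of an edge of
  the cycle. The value of the label at $\iota$ changes across that edge and
  across no other edge of the cycle, which is impossible.

  Now put $B_0 = B$, $B_{i+1} = (B_i)'$, and $\hat B = B_n$. Property 1 holds by
  induction. Given $q: C \to \hat B$, let $C_i \subseteq B_i$ consist of the
  images of the elements and facts of $C$. The numbers of nodes of
  $C_0,\dots,C_n$ are nondecreasing and lie between $1$ and $n$. So some
  projection $C_{i+1} \to C_i$ is bijective on nodes, and therefore on
  incidences. By the preceding paragraph, $C_{i+1}$ has no cycle. Thus $\pi
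  \circ q$ factors through the tree $C_{i+1}$ and lifts to $U(B)$.
\end{proof}

\begin{proof}[Proof of the converse theorem]
  We first show that each $P_X$ maps into one of its connected components. Let
  $K_X$ have no element of type $X$, one element of every other type, and all
  possible facts. A structure $B$ is $K_X$-colorable exactly when $P_X \not\to
  B$. As $K_X$ has a right pushforward, these structures are closed under
  coproducts, including the empty one. But $P_X$ is the coproduct of its
  components and is not $K_X$-colorable. So some component receives a
  homomorphism from $P_X$. In particular, $P_X$ is nonempty.

  Let $|B| < \lambda$. Let $K \subseteq \Delta^\circ(B)$ consist of all the
  facts, the elements occurring in them, and one element of each type that is
  inhabited in $\Delta^\circ(B)$. Each fact comes from a homomorphism $Q_R \to
  U(B)$. Since $Q_R$ is connected, the fact depends only on the projection $Q_R
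  \to B$. Hence $|K| < \lambda$, and $K$ has a right pushforward $\Omega$. Apply
  the unwinding lemma with $\theta = |\Omega|$ and with $n$ at least twice the
  number of nodes of every $P_X$ and $Q_R$. We shall color $\hat B$.

  Suppose that $p: P_X \to \hat B$ occurs in a fact of $\Delta(\hat B)$, say $p
  = q \circ \epsilon_{R,j}$. Choose a lift $\tilde q$ of $\pi \circ q$, and
  color $p$ by the orbit of $\tilde q \circ \epsilon_{R,j}$. The orbit does not
  depend on the lift, as $Q_R$ is connected.

  Suppose also that $p = q' \circ \epsilon_{R',j'}$. Then $q$ and $q'$ define a
  homomorphism to $\hat B$ from the pushout of $Q_R$ and $Q_{R'}$ over $P_X$.
  This pushout is connected, because $P_X$ is nonempty, and it has at most $n$
  nodes. Its map to $B$ therefore lifts. This gives lifts of $\pi \circ q$ and
  $\pi \circ q'$ that agree on $P_X$. So the color of $p$ is well defined, and
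  facts are sent to facts of $K$.

  Suppose instead that $p$ occurs in no fact. The restriction of $\pi \circ p$
  to any component of $P_X$ lifts to $U(B)$, and $P_X$ maps into one of its
  components. So $K$ has an element of type $X$, and we color $p$ by it.

  Thus $\hat B \to \Omega$. The unwinding lemma gives $B \to \Omega$, and hence
  $\Delta(B) \to K \subseteq \Delta^\circ(B)$.
\end{proof}

\section{Annotations and weakly compact cardinals} \label{app:large}

In this appendix we prove the theorem and the proposition of \cref{sec:large}.
If $\kappa$ is finite, let $\lambda = \aleph_0$. Otherwise, let $\lambda$ be the
least weakly compact cardinal above $\kappa$. If there is none, let $\lambda =
\infty$, which is larger than every ordinal.

\subsection{Long disjunctions}

A \emph{system} is a set of variables with a set of constraints on them. Its
solutions take values in $\kappa$. A system is a \emph{disjunction on} a subset
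$Y$ of its variables if
\begin{itemize}[noitemsep]
  \item every solution takes the value $1$ somewhere on $Y$, and
  \item every map $Y \to \{0,1\}$ that takes the value $1$ somewhere extends to
  a solution.
\end{itemize}
On a finite set of size $r \geq 1$ there is a disjunction with at most $2r$
variables, by the usual splitting of a clause into clauses of length three.

Suppose that $\kappa$ is infinite. Put $\mu_0 = \kappa$ and $\mu_{\xi+1} =
2^{\mu_\xi}$, and take suprema at limit ordinals. Then $\mu_\xi < \lambda$
whenever $\xi < \lambda$.

\begin{lemma}[Disjunctions]
  Let $\kappa$ be infinite and $\xi < \lambda$. On a set of size $\mu_\xi$ there
  is a disjunction with $\mu_\xi$ variables in all.
\end{lemma}
\begin{proof}
  We argue by induction on $\xi$. If the claim holds for $\mu_\eta$, then any
  nonempty clause with at most $\mu_\eta$ literals can be imposed using
  $\mu_\eta$ fresh variables. To do so, take a fresh disjunction on $Y$, list
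  the literals as $(\ell_y)_{y \in Y}$ with repetitions allowed, and add the
  constraints $\neg y \vee \ell_y$. We may therefore use such clauses freely for
  $\eta < \xi$.

  \emph{Base.} Take variables $x$ and $a_k,y_k$ for $k \in \kappa$. Impose
  $(a_k,a_l) \in \rho$ for all $(k,l) \in \rho$, which forces $a_k = k$. Impose
  also that $x = a_k$ implies $y_k = 1$. This is a disjunction on the $y_k$.

  \emph{Successor.} Take variables $x_i$ for $i \in \mu_\eta$ and $y_Z$ for $Z
  \subseteq \mu_\eta$. For each $Z$, impose the clause
  \begin{equation*}
    y_Z \vee \bigvee_{i \in Z} \neg x_i \vee \bigvee_{i \notin Z} x_i.
  \end{equation*}
  These clauses say exactly that $y_Z = 1$ for $Z = \{i : x_i = 1\}$. They give
  a disjunction on the $y_Z$ with $\mu_{\eta+1}$ variables.

  \emph{Singular limit.} At a limit stage, all clauses of length less than $\mu
  = \mu_\xi$ are available. If $\mu$ is singular, partition $Y$ into fewer than
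  $\mu$ nonempty blocks $Y_b$, each of size less than $\mu$. With fresh
  variables $x_b$, impose the clause $\bigvee_b x_b$ and the clauses $\neg x_b
  \vee \bigvee_{y \in Y_b} y$.

  \emph{Regular limit.} Here $\mu$ is strongly inaccessible and $\kappa < \mu <
  \lambda$, so $\mu$ is not weakly compact. Take a tree of height $\mu$, with
  levels $L_\eta$ of size less than $\mu$, that has no branch of length $\mu$.
  Use a variable $x_s$ for each node $s$ and a variable $y_\eta$ for each $\eta
  < \mu$. Impose $\neg x_s \vee \neg x_{s'}$ for incomparable $s,s'$, and for
  each $\eta$ impose
  \begin{equation*}
    \bigvee_{s \in L_\eta} x_s \vee \bigvee_{\zeta \leq \eta} y_\zeta.
  \end{equation*}
  A solution with no $y_\eta$ equal to $1$ would give a branch of length $\mu$.
  Conversely, if $y_\eta = 1$, we obtain a solution by setting $x_s = 1$ exactly
  for one node of $L_\eta$ and its predecessors.
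\end{proof}

\subsection{Names}

A \emph{word} is a well-ordered sequence of the letters $\mathsf{0},\mathsf{1}$
followed by a final $\#$. Its \emph{positions} are the ordinals that index it.
Two distinct words have different letters at some common position, even when
their lengths differ.

We build an increasing chain of $T$-structures $N_\xi$, whose elements are
called \emph{names}. The structure $N_0$ consists of $\kappa$ elements
satisfying $\Atom$. These state nothing, and no other name satisfies $\Atom$. At
limit stages we take unions.

To form $N_{\xi+1}$, for $\xi < \lambda$, we choose a length for words, together
with a disjunction on their set of positions that has at most $|N_\xi|$
variables.
\begin{itemize}[noitemsep]
  \item If $\kappa$ is finite, the length is $r = \lfloor |N_\xi|/2 \rfloor$.
  \item If $\kappa$ is infinite, the length is the ordinal $\mu_\xi + 1$.
\end{itemize}
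Discard the variables that are not positions and occur in no constraint.
Identify the remaining variables with distinct elements of $N_\xi$. For each
word of the chosen length, add a new name $v$. It states all true instances of
$<$ and $\leq$ between positions, the letter at each position, and all the
constraints of the disjunction. We speak of the word, positions, variables, and
system \emph{of $v$}.

In the infinite case, induction gives $|N_\xi| = \mu_\xi$, so the disjunction
lemma supplies the system. In the finite case, each stage adds $2^{r-1} \geq 2$
names, so $r$ strictly increases. In both cases distinct names that are not
atoms have distinct words. If $\lambda \neq \infty$, the construction reaches
$N_\lambda$, which has size $\lambda$. If $\lambda = \infty$, the sizes of the
$N_\xi$ are unbounded.

The \emph{test structure} $B_\xi$ consists of $N_\xi$ and one further element
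$u_Z$ for each subset $Z \subseteq N_\xi$. The element $u_Z$ states $\In(p)$ for
$p \in Z$ and $\Out(p)$ for $p \in N_\xi \setminus Z$.

\begin{lemma}[Annotating the names]
  Every $B_\xi$ has an annotation.
\end{lemma}
\begin{proof}
  Let $a$ be injective on the atoms, and let $m \approx n$ mean $\bar m = \bar
  n$. Rules (A1)--(A3) hold. Moreover, $v \vdash \sigma(i_1,\dots,i_k)$ holds
  exactly when $v$ states $\sigma(\bar\imath_1,\dots,\bar\imath_k)$.

  Consider mentions $m,n$ with referents $v,w$, which are names. If either is an
  atom, then $f_{mn}$ has empty domain and (A4)--(A6) are vacuous. If $v = w$,
  take $f_{mn} = 0$.

  Otherwise, let $\delta$ be the first position at which the words of $v$ and
  $w$ differ. For each position $p$ of $v$, choose a solution $s_{vw}(p,-)$ of
  the system of $w$ such that $\min(p,\delta)$ is the only position with value
  $1$. For the other variables $p$ of $v$, choose any solution. Put $f_{mn}(i,j)
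  := s_{vw}(\bar\imath,\bar\jmath)$. Rules (A4) and (A5) hold by construction.

  In (A6), $\bar z$ and $\bar z'$ are the last positions of the two words. So
  each of $\bar d$ and $\bar d'$, if it is a position of its word at all, is the
  position $\delta$. Only positions carry letters, and (i) follows. In (ii), the
  hypotheses give positions $\bar\imath < \bar\imath' \leq \bar d = \delta$. If
  $\bar\jmath$ is a position of $w$, it is the position $\bar\imath$, and
  likewise for $\bar\jmath'$ and $\bar\imath'$. Only positions occur in order
  statements. Hence $w$ states neither $\bar\jmath' \leq \bar\jmath$ nor $\bar
  d' < \bar\jmath'$.
\end{proof}

\begin{lemma}[Recovering equality]
  Consider any annotation of a structure containing $N_\xi$. If $m,n$ are
  mentions by a common element and $\bar m = \bar n \in N_\xi$, then $m \approx
  n$.
\end{lemma}
\begin{proof}
  We use induction on the stage at which $v = \bar m$ was added. For atoms,
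  apply (A2).

  Otherwise, the variables of $v$ are earlier names. By induction, any two
  mentions by $v$ of the same variable are related by $\approx$. This has two
  consequences. First, if $v$ states $\sigma(p_1,\dots,p_k)$ in $N_\xi$, then $v
  \vdash \sigma(i_1,\dots,i_k)$ for all mentions $i_l$ by $v$ of the $p_l$.
  Second, by (A4), the values of $f_{mn}$ and $f_{nm}$ on mentions of variables
  depend only on the referents. We may therefore treat them as functions of two
  variables of $v$.

  Suppose that $m \not\approx n$, so that also $n \not\approx m$ by (A1). By
  (A5), for each position $p$ the rows $f_{mn}(p,-)$ and $f_{nm}(p,-)$ solve the
  system of $v$. This system is a disjunction on the positions. So there are
  positions $\alpha(p)$ and $\beta(p)$ with
  \begin{equation*}
    f_{mn}(p,\alpha(p)) = f_{nm}(p,\beta(p)) = 1.
  \end{equation*}
  Let $z$ be the last position, and put $d' = \alpha(z)$ and $d = \beta(z)$. By
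  (A6)(ii),
  \begin{equation*}
    p < p' \leq d \qquad\text{implies}\qquad \alpha(p) < \alpha(p') \leq d'.
  \end{equation*}
  If $d > 0$, then $\alpha$ is strictly increasing on the ordinals up to $d$,
  and so $d \leq \alpha(d) \leq d'$. If $d = 0$, then $d \leq d'$ trivially. The
  same argument for the pair $n,m$ gives $d' \leq d$. Thus $d$ and $d'$ are the
  same position and carry the same letter, contradicting (A6)(i).
\end{proof}

\begin{proof}[Proof of the lower bound theorem]
  Let $h: B_\xi \to \Omega$ be a homomorphism to a $K_\kappa$-colorable
  structure. We claim that $h$ is injective on the elements $u_Z$.

  Suppose that $h(u_Z) = h(u_{Z'})$ and that $p \in Z \setminus Z'$. Form $B^+$
  by adding to $B_\xi$ an element $u$ that states both $\In(p)$ and $\Out(p)$.
  Setting $h(u) := h(u_Z)$ extends $h$ to $B^+$. So $B^+$ is colorable, that is,
  it has an annotation. The two mentions by $u$ are related by $\approx$,
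  according to the last lemma. This contradicts (A3) and proves the claim.

  Hence $|\Omega| \geq 2^{|N_\xi|}$. Each $B_\xi$ is colorable, so this bound
  applies to any right pushforward of $K_\kappa$, for every $\xi$ at which
  $N_\xi$ is defined. If $\lambda = \infty$, no right pushforward can exist.
  Otherwise, taking $\xi = \lambda$ gives the bound $2^\lambda$. Finally, if
  $\kappa$ and $\xi$ are finite, then $B_\xi$ is finite. The sizes $|N_\xi|$
  tend to infinity, so no finite colorable structure receives homomorphisms from
  all these $B_\xi$.
\end{proof}

\subsection{Changes of format}

\begin{proof}[Proof of the proposition]
  To obtain $W_1$, delete the facts from each $P_X$ and keep the $Q_R$ and the
  $\epsilon_{R,j}$. The result is a connected translation and a morphism of
  axiom-free ologs. The structure $\Delta_{W_1}(B)$ consists of $\Delta_W(B)$
  and some further elements that occur in no fact. Every type of $K_\kappa$ is
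  inhabited, so the class of colorable structures is unchanged, and with it the
  lower bound.

  To check acyclicity, note that $\Delta_W(B) \cong \Delta^\circ_W(B) \subseteq
  \Delta^\circ_{W_1}(B)$. The further elements exist only if $B$ is nonempty.
  They can then be sent to the orbits of constant tuples, because $T$ has a
  single type.

  To obtain $W_2$, add a binary relation $\Link$ to $T$. Let $P$ consist of a
  root, disjoint copies of all the $P_X$, and a $\Link$ fact from the root to
  one element of each copy. For each relation $R$ of $S$ and each of its
  arguments $j$, glue a fresh copy of $P$ to $Q_R$ along $\epsilon_{R,j}$. For
  each type $X$, add a binary relation $\Same_X$ whose structure is two copies
  of $P$ glued along $P_X$. All these structures are trees, and all the maps
  from $P$ are injective.

  Let $K'_\kappa$ be the product of the sorts of $K_\kappa$. Let $\Same_X$ hold
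  when the $X$-coordinates agree. For $R: (X_1,\dots,X_k)$, let $R$ hold when
  the $X_j$-coordinates of its arguments, for $j = 1,\dots,k$, form a fact of
  $K_\kappa$.

  Suppose that $\Link$ holds of all pairs in $B$ and that every $P_X$ maps to
  $B$. We claim that $B$ is $K'_\kappa$-colorable exactly when it is
  $K_\kappa$-colorable. In one direction, color a map from $P$ by the colors of
  its restrictions to the $P_X$. In the other, every map $P_X \to B$ extends to
  $P$. By $\Same_X$, the $X$-coordinate of the color is independent of the
  extension. This defines a $K_\kappa$-coloring, because every map $Q_R \to B$
  extends over the glued copies of $P$.

  Now add to each $B_\xi$ an element $*$, not an atom, that makes every possible
  statement with all referents equal to $*$. Every $P_X$ maps to this new
  component. The component has an annotation in which $\approx$ never holds:
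  only (A5) then imposes anything, and each single constraint can be satisfied.
  So the enlarged structure is still colorable. Let $\Link$ hold of all pairs,
  both in $B_\xi$ and in the structure $B^+$ of the preceding proof. The
  extension of $h$ to $B^+$ preserves $\Link$, as it has the same image as $h$.
  That proof therefore applies to $W_2$ and $K'_\kappa$ without further change.
\end{proof}

\end{document}
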